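\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bsig}{{\boldsymbol\sigma}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bh}{\mathbf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Operator determinants for multiparameter eigenvalue problems with arbitrary rank drop, with applications to multiple eigenvalues and low-rank recovery}
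\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In standard and rectangular multiparameter eigenvalue problems, each matrix has to acquire a single null vector. We extend Atkinson's operator determinants to systems of complex matrix pencils with arbitrary rank bounds, where the number of parameters equals the codimension of the rank conditions. Each pencil may be unstructured, symmetric, or skew-symmetric. The new matrices are given entrywise by Cramer's rule. The leading one is nonsingular if and only if the problem has no infinite eigenvalue, and then the solutions are the joint eigenvalues of commuting matrices. For unstructured pencils, the size equals the number of solutions. A symmetric or skew-symmetric pencil with required nullity $a$ multiplies the size by $2^{a(a-1)/2}$. For polynomial problems in $k$ parameters with no infinite eigenvalue we also obtain nonsingular pencils, at the price of a further factor $k!$. We apply the results to multiple eigenvalues of matrix families and to low-rank recovery, and we deduce that all generic symmetric and skew-symmetric determinantal varieties over $\C$ carry Ulrich sheaves.

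\medskip\noindent
{\bf Keywords:} Multiparameter eigenvalue problem, operator determinant, MinRank, multiple eigenvalue, determinantal variety, Ulrich sheaf
\end{abstract}

\section{Introduction}
In a standard \emph{multiparameter eigenvalue problem} (MEP) one is given $k$ square pencils in $k$ parameters and looks for the points where all of them are singular. Cramer's rule, with Kronecker products in place of products, turns the pencils into \emph{operator determinants} $\Delta_0,\dots,\Delta_k$ and the MEP into the generalized eigenvalue problems (GEPs)
\[
\Delta_i\bz=\lambda_i\Delta_0\bz,\qquad i=1,\dots,k.
\]
Atkinson \cite{Atk} proved that, for nonsingular $\Delta_0$, the matrices $\Delta_0^{-1}\Delta_i$ commute and their joint eigenvalues are those of the MEP. The size of the matrices is exactly the number of eigenvalues.

In a \emph{rectangular} MEP (RMEP), a single $(n+k-1)\times n$ matrix has to lose rank. Building on a compression by Alsubaie \cite{ALS}, Hochstenbach, Ko\v sir, and Plestenjak \cite{HKP} showed that a generic linear RMEP also has commuting operator determinants of optimal size. For polynomial RMEPs their constructions give singular GEPs, and they leave open how to recognize the problems with finitely many eigenvalues.

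In both settings each matrix needs only one null vector. Many problems ask for more: locating multiple eigenvalues of a matrix family \cite{Lax}, inverse eigenvalue problems with multiplicities \cite{FNO}, and finding the low-rank matrices in an affine space, known as the MinRank problem \cite{FSS}. We therefore consider the \emph{rank problem}
\begin{equation}\label{rp}
\rank M_j(\lambda_1,\dots,\lambda_k)\le r_j,\qquad j=1,\dots,\ell,
\end{equation}
where $M_j$ is an $m_j\times n_j$ matrix polynomial of total degree at most $d$ and $0\le r_j<\min(m_j,n_j)$. The required right and left nullities are $a_j=n_j-r_j$ and $b_j=m_j-r_j$. We make two standing assumptions.
\begin{enumerate}
\item[a)] The coefficients of $M_j$ lie in a space $\cM_j$ of one of three \emph{types}: all complex matrices of the given size (\emph{general}), the complex symmetric ones, or the complex skew-symmetric ones. In the last case $r_j$ is even and $a_j\ge2$. We call the last two types \emph{structured}.
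\item[b)] There are as many parameters as conditions: $k=k_1+\dots+k_\ell$, where $k_j$ equals $a_jb_j$, $\binom{a_j+1}2$, or $\binom{a_j}2$ for the three types, respectively.
\end{enumerate}
We homogenize the $M_j$ to degree $d$ with a variable $\lambda_0$. An \emph{eigenvalue} is a point $\bl=(\lambda_0,\dots,\lambda_k)$ of the projective space $\PP^k$ that satisfies the rank bounds. It is \emph{infinite} if $\lambda_0=0$. Otherwise it is \emph{finite}, and we scale it so that $\lambda_0=1$. The MEP is the case $a_j=b_j=1$, and the RMEP is the case $\ell=1$, $a_1=1$.

Existing methods for larger nullities work with polynomial equations for the rank conditions \cite{FSS,CGG}, with resultants expressed through complexes \cite{Bus}, or with geometric elimination \cite{BGH}. For RMEPs there is also a homotopy method \cite{PV}. The closest theoretical results come from algebraic geometry. Eisenbud and Schreyer \cite{ES} showed that an Ulrich sheaf on a variety gives a determinantal formula for a power of its Chow form, and asked whether every variety has such a sheaf. For the relation to commuting matrices, see \cite{KS}. For the general type, Ulrich modules of rank one are known \cite{BRW}, and they are resolved by Schur complexes \cite{ABW,Sam}. For this type the \emph{existence} of matrices of optimal size can thus be deduced from known results; for $a_1=1$ it is tied to the hyperdeterminant of boundary format \cite[Ch.~14]{GKZ}. For the structured types we are aware only of special cases, such as hypersurfaces, symmetric matrices of rank one \cite[Sec.~5]{ES}, and skew-symmetric matrices of rank two \cite{CM}.

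In this paper we give one explicit construction for all rank bounds and all three types. Each entry of our operator determinants is a scalar $k\times k$ determinant. Theorem~\ref{thm:main} shows that, for linear problems, they have the basic properties of Atkinson's: an exact criterion for nonsingularity, commutativity, the correct multiplicities, and eigenspaces built from null vectors. No genericity is assumed, and the proof uses no free resolutions. Theorem~\ref{thm:poly} treats polynomial problems. It gives nonsingular GEPs whenever there is no infinite eigenvalue, and a necessary and sufficient condition for the set of eigenvalues in $\PP^k$ to be finite. Theorem~\ref{thm:ulrich} answers the question of Eisenbud and Schreyer for all generic symmetric and skew-symmetric determinantal varieties over $\C$. All results concern exact arithmetic.

{\bf Outline.} Section~\ref{sec:idea} presents the idea on two examples. Linear problems are treated in Section~\ref{sec:lin} and polynomial ones in Section~\ref{sec:poly}. Sections~\ref{sec:mult} and \ref{sec:rec} contain the applications, and Section~\ref{sec:concl} the conclusions.

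{\bf Notation.} Vectors and tuples of scalars are set in boldface. The superscript $T$ denotes transposition without conjugation. A property is \emph{generic} if it holds on a nonempty Zariski open set. We drop the index $j$ when a single matrix is discussed.

\section{From Cramer's rule to operator determinants}\label{sec:idea}
If the columns of $X$ are null vectors of a pencil $M(\bl)$, then $Y^TM(\bl)X=0$ for every $Y$. This system is linear in $\bl$. We solve it by Cramer's rule and regard the numerators and the denominator as matrices, with row index $Y$ and column index $X$.

\begin{example}\label{ex:one}
Let a $3\times3$ pencil in four parameters be required to have rank one. For $X,Y\in\C^{3\times2}$, the four equations $Y^TM(\bl)X=0$ give $\lambda_i=\Delta_i(Y,X)/\Delta_0(Y,X)$. Each $\Delta_i$ is quadratic in $\mathbf f=\by_1\times\by_2$ and quadratic in $\mathbf g=\bx_1\times\bx_2$, so its coefficients form a $6\times6$ matrix. Six is also the number of eigenvalues. For instance, take
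\[
M(\bl)=\begin{bmatrix}h_0&\lambda_1&\lambda_2\\ h_1-\lambda_1&h_2-\lambda_2-\lambda_3&\lambda_4\\ \lambda_3&h_3-\lambda_4&h_4\end{bmatrix}.
\]
The antidiagonal sums are fixed, so the eigenvalues correspond to the six ordered factorizations of the quartic $\sum h_it^i$ into two quadratics. Up to a constant, $\Delta_0$ is the resultant
\[
(f_0g_2-f_2g_0)^2-(f_0g_1-f_1g_0)(f_1g_2-f_2g_1),
\]
whose $6\times6$ coefficient matrix is nonsingular.
\end{example}

\begin{example}\label{ex:two}
A symmetric $n\times n$ pencil needs three parameters to reach nullity two, and a generic one does so at $\binom{n+1}3$ points. Now $Y^TM(\bl)X=0$ has one equation too many. Setting $Y=X$ would remove it, but would leave us with no separate row and column indices. Instead we keep $X$ and $Y$ independent and discard one entry:
\[
\by_1^TM(\bl)\bx_1=\by_1^TM(\bl)\bx_2=\by_2^TM(\bl)\bx_1=0.
\]
The determinants of this system depend linearly on $(\bx_1\wedge\bx_2)\otimes\bx_1$. These tensors span a space of dimension $2\binom{n+1}3$, and each two-dimensional null space contributes two independent ones. We will see that the resulting GEPs have the desired eigenvalues, each twice, and no others.
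\end{example}

\section{Linear rank problems}\label{sec:lin}
In this section $M_j(\bl)=\lambda_0A_{j0}+\dots+\lambda_kA_{jk}$. Let $\cR_j$ be the set of matrices in $\cM_j$ of rank at most $r_j$, and put $\cM=\cM_1\times\dots\times\cM_\ell$ and $\cR=\cR_1\times\dots\times\cR_\ell$. A problem is a point $M=(A_0,\dots,A_k)$ of $\cM^{k+1}$. The following facts are classical; for the degrees, see \cite[Prop.~12]{HT}.

\begin{lemma}\label{lem:deg}
The set $\cR_j$ is an irreducible cone of codimension $k_j$ in $\cM_j$. For the general, symmetric, and skew-symmetric type, respectively, its degree $\delta_j$ is
\[
\prod_{i=0}^{a-1}\frac{(m+i)!\,i!}{(r+i)!\,(b+i)!},\qquad
\prod_{i=0}^{a-1}\frac{\binom{n+i}{a-i}}{\binom{2i+1}{i}},\qquad
\frac1{2^{a-1}}\prod_{i=0}^{a-2}\frac{\binom{n+i}{a-1-i}}{\binom{2i+1}{i}}.
\]
A matrix $B$ of rank $r_j$ is a smooth point. The tangent space there consists of the $E\in\cM_j$ with $\by^TE\bx=0$ for all $\bx\in\ker B$ and $\by\in\ker B^T$.
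\end{lemma}

We set
\begin{equation}\label{sizes}
\delta=\delta_1\cdots\delta_\ell,\qquad \mu=\prod_{j\ \rm structured}2^{\binom{a_j}2},\qquad N=\mu\,\delta.
\end{equation}
Thus $\cR$ has codimension $k$ and degree $\delta$, and $N=\delta$ if no pencil is structured.

Let $\bl$ be a finite eigenvalue with $\rank M_j(\bl)=r_j$ for all $j$. Let the columns of $U_j$ and $V_j$ be bases of $\ker M_j(\bl)$ and $\ker M_j(\bl)^T$, with $V_j=U_j$ for the structured types. Denote by $\cM_j^0$ the $k_j$-dimensional space of $b_j\times a_j$ matrices of the same type as $\cM_j$. We call $\bl$ \emph{simple} if the map
\begin{equation}\label{jac}
J:\C^k\to\cM_1^0\times\dots\times\cM_\ell^0,\qquad
{\boldsymbol\xi}\mapsto\Big(\sum_{i=1}^k\xi_i\,V_j^TA_{ji}U_j\Big)_{j=1}^\ell
\end{equation}
is bijective. By Lemma~\ref{lem:deg}, this says that the pencil meets $\cR$ transversally at $\bl$. A generic affine subspace of dimension $k$ meets $\cR$ transversally in $\delta$ points and misses the smaller set where some rank is below $r_j$. Hence there is a nonempty Zariski open set $\Omega\subset\cM^{k+1}$ of problems with $\delta$ distinct simple eigenvalues.

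\subsection{Construction and compression}
To each pencil we attach a Young diagram $\Gamma_j$ with $k_j$ cells. It consists of the pairs $(p,q)$ of positive integers with
\[
p\le b_j,\ q\le a_j\ \ \text{(general)},\qquad
p+q\le a_j+1\ \ \text{(symmetric)},\qquad
p+q\le a_j\ \ \text{(skew)}.
\]
Let $X=(X_1,\dots,X_\ell)$ and $Y=(Y_1,\dots,Y_\ell)$, where $X_j\in\C^{n_j\times a_j}$ has columns $\bx_{jq}$ and $Y_j\in\C^{m_j\times b_j}$ has columns $\by_{jp}$. Let $C(Y,X)$ be the $k\times(k+1)$ matrix with the rows
\[
\big[\,\by_{jp}^TA_{j0}\bx_{jq}\quad\cdots\quad\by_{jp}^TA_{jk}\bx_{jq}\,\big],\qquad (p,q)\in\Gamma_j,\quad j=1,\dots,\ell,
\]
in a fixed order. Its signed maximal minors $\Delta_i(Y,X)$ are defined by
\begin{equation}\label{cramer}
\sum_{i=0}^ku_i\,\Delta_i(Y,X)=\det\begin{bmatrix}\bu^T\\ C(Y,X)\end{bmatrix},\qquad\bu\in\C^{k+1}.
\end{equation}
Let $\rho_{jp}$ be the length of row $p$ of $\Gamma_j$ and $\kappa_{jq}$ the length of column $q$. Put
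\[
\bz(X)=\bigotimes_{j,p}\ \bx_{j1}\wedge\dots\wedge\bx_{j\rho_{jp}},\qquad
\bw(Y)=\bigotimes_{j,q}\ \by_{j1}\wedge\dots\wedge\by_{j\kappa_{jq}}.
\]
A wedge product is understood as an antisymmetrized tensor product, so these tensors have one factor for each cell. Let $\cT$ be the span of all $\bz(X)$ and $\cL$ the span of all $\bw(Y)$.

We need one standard fact from representation theory \cite[Lectures 6 and 15]{FH}. For a single diagram $\Gamma$, the span of the tensors $\bz(X)$ with columns in $\C^n$ is zero if $n$ is less than the longest row of $\Gamma$. Otherwise it is an irreducible ${\rm SL}_n$-module, a Schur module, of dimension
\begin{equation}\label{hook}
\prod_{(p,q)\in\Gamma}\frac{n+p-q}{h_{pq}},\qquad h_{pq}=\rho_p-q+\kappa_q-p+1.
\end{equation}

\begin{lemma}\label{lem:comp}
We have $\dim\cT=\dim\cL=N$. Each $\Delta_i(Y,X)$ is a bilinear form on $\cL\times\cT$ evaluated at $(\bw(Y),\bz(X))$.
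\end{lemma}

\begin{proof}
Both spaces are tensor products over $j$, so for the dimensions we may take $\ell=1$. In a rectangle, column $q=a-i$ contributes to \eqref{hook} the factor $\frac{(m+i)!\,i!}{(r+i)!\,(b+i)!}$. Hence $\dim\cT=\delta$. The formula for $\dim\cL$ has the same denominators and the numerators $m+q-p$. The substitution $(p,q)\mapsto(b+1-p,a+1-q)$ turns these into $n+p-q$.

A staircase $p+q\le c+1$ is its own transpose, so $\dim\cL=\dim\cT$. Its row $p=i+1$ has length $t=c-i$ and contributes
\[
\binom{n+i}{t}\frac{t!}{1\cdot3\cdots(2t-1)}=\binom{n+i}{t}\,\frac{2^{t-1}}{\binom{2t-1}{t-1}}.
\]
Therefore
\[
\dim\cT=2^{\binom c2}\prod_{i=0}^{c-1}\binom{n+i}{c-i}\Big/\binom{2i+1}{i}.
\]
With $c=a$ for the symmetric type and $c=a-1$ for the skew-symmetric type, this is $2^{\binom a2}\delta$ by Lemma~\ref{lem:deg}.

Now fix $Y$, and give each row of $C$ its own vector in place of $\bx_{jq}$. Then $\Delta_i$ is multilinear in these $k$ vectors. It is alternating in the vectors that share the indices $j,p$, because exchanging two of them exchanges two rows of $C$. Hence $\Delta_i(Y,X)$ is a linear function of $\bz(X)$. In the same way, for fixed $X$ it is a linear function of $\bw(Y)$. Expanding $\bz(X)$ and then $\bw(Y)$ in bases that consist of tensors of the same form gives the bilinear form.
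\end{proof}

Choose \emph{samples} $X^{(1)},\dots,X^{(N)}$ and $Y^{(1)},\dots,Y^{(N)}$ such that the $\bz(X^{(\beta)})$ are a basis of $\cT$ and the $\bw(Y^{(\alpha)})$ are a basis of $\cL$. Such samples exist, and the condition is the nonvanishing of a polynomial that does not involve $M$. Samples with independent Gaussian entries thus qualify with probability one. The \emph{operator determinants} of the rank problem are the $N\times N$ matrices
\begin{equation}\label{D}
D_i=\big[\Delta_i(Y^{(\alpha)},X^{(\beta)})\big]_{\alpha,\beta=1}^N,\qquad i=0,\dots,k.
\end{equation}
We write $D(\bu)=\sum_iu_iD_i$ and identify $\cT$ and $\cL$ with $\C^N$ through the chosen bases. Then $\Delta_i(Y,X)=\bw(Y)^TD_i\,\bz(X)$ for all $X$ and $Y$.

Up to the choice of bases, \eqref{D} gives Atkinson's matrices for a MEP. For an RMEP, $\cT$ and $\cL$ are the symmetric and the alternating tensors, and we recover the compressed matrices of \cite{ALS,HKP}.

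\subsection{Simple eigenvalues}
For $\bl\in\PP^k$, let $\cT_\bl$ be the span of the $\bz(X)$ with $M_j(\bl)X_j=0$ for all $j$. Let $\cL_\bl$ be the span of the $\bw(Y)$ with $Y_j^TM_j(\bl)=0$ for all $j$.

\begin{lemma}\label{lem:loc}
Let $\bl\in\PP^k$.
\begin{enumerate}
\item[a)] $\cT_\bl\ne0$ if and only if $\bl$ is an eigenvalue.
\item[b)] If $\bu^T\bl=0$, then $D(\bu)\bz=0$ and $\bw^TD(\bu)=0$ for all $\bz\in\cT_\bl$ and $\bw\in\cL_\bl$. In particular, if $\lambda_0=1$, then $D_i\bz=\lambda_iD_0\bz$ and $\bw^TD_i=\lambda_i\bw^TD_0$.
\item[c)] If $\bl$ is a simple eigenvalue, then $\dim\cT_\bl=\dim\cL_\bl=\mu$, and the form $\bw^TD_0\bz$ is nondegenerate on $\cL_\bl\times\cT_\bl$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), the space $\cT_\bl$ is nonzero exactly when the nullity of each $M_j(\bl)$ is at least the length of the longest row of $\Gamma_j$. This length is $a_j$, except for the skew-symmetric type, where it is $a_j-1$. In that case the nullity has the parity of $a_j$, so the condition is again that it be at least $a_j$.

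For b), if all $M_j(\bl)X_j$ vanish, or all $Y_j^TM_j(\bl)$ vanish, then $C(Y,X)\bl=0$. So $\bl$ is a null vector of the matrix in \eqref{cramer}.

For c), write $X_j=U_j\widehat X_j$ and $Y_j=V_j\widehat Y_j$ with square $\widehat X_j$ and $\widehat Y_j$. Deleting column $0$ of $C(Y,X)$ leaves the matrix of $\diag(E_1,\dots,E_\ell)\,J$, where
\[
E_j:\cM_j^0\to\C^{\Gamma_j},\qquad B\mapsto\big((\widehat Y_j^TB\widehat X_j)_{pq}\big)_{(p,q)\in\Gamma_j}.
\]
With fixed bases of the spaces $\cM_j^0$ we get
\begin{equation}\label{factor}
\Delta_0(Y,X)=\det J\,\prod_j\det E_j .
\end{equation}
Take $\widehat X_j=I$ for all $j$. For the general type take $\widehat Y_j=I$, so that $E_j$ lists all entries of $B$. For a structured type let $\widehat Y_j$ be the identity with its columns reversed. Then $E_j$ lists the lower triangle of a symmetric $B$, or the strictly lower triangle of a skew-symmetric $B$. In every case $E_j$ is bijective, so the form is not zero on $\cL_\bl\times\cT_\bl$.

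A pencil of general type contributes one-dimensional factors to $\cT_\bl$ and $\cL_\bl$. A structured pencil contributes to both the Schur module of $\C^{a}$ with highest weight $(a,\dots,2,1)$ or $(a-1,\dots,1,0)$. By Weyl's dimension formula, its dimension is $2^{\binom a2}$. Thus $\cT_\bl$ and $\cL_\bl$ have dimension $\mu$, and both are irreducible under the product of the groups ${\rm SL}_{a_j}$ over the structured $j$.

An element $g\in{\rm SL}_{a_j}$ acts by $(\widehat Y_j,\widehat X_j)\mapsto(g\widehat Y_j,g\widehat X_j)$. This composes $E_j$ with the map $B\mapsto g^TBg$ of $\cM_j^0$, which has determinant one because ${\rm SL}_{a_j}$ has no nontrivial characters. By \eqref{factor}, the form is invariant. Its left and right kernels are proper invariant subspaces, and so they are zero.
\end{proof}

The next step is the usual biorthogonality of eigenvectors. For singular two-parameter MEPs it plays a similar role in \cite{MP}. Note that $D_0$ may be singular here.

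\begin{lemma}\label{lem:split}
Let $\bl^{(1)},\dots,\bl^{(t)}$ be distinct simple eigenvalues. Then there are nonsingular matrices $P,Q$ and matrices $D_i'$ of size $N-t\mu$ such that
\[
P^TD_iQ=\diag\big(\lambda_i^{(1)}I_\mu,\dots,\lambda_i^{(t)}I_\mu,\,D_i'\big),\qquad i=0,\dots,k.
\]
\end{lemma}

\begin{proof}
Let $\bl\ne\bl'$ be two of the eigenvalues, $\bw\in\cL_\bl$, and $\bz\in\cT_{\bl'}$. By Lemma~\ref{lem:loc}b),
\[
\lambda_i\,\bw^TD_0\bz=\bw^TD_i\bz=\lambda_i'\,\bw^TD_0\bz
\]
for all $i$, so $\bw^TD_0\bz=0$. By Lemma~\ref{lem:loc}c) we can therefore collect bases of the spaces $\cL_{\bl^{(\nu)}}$ and $\cT_{\bl^{(\nu)}}$ in $N\times t\mu$ matrices $P_1$ and $Q_1$ with $P_1^TD_0Q_1=I$. Complete $Q_1$ to $Q$ by a basis of $\ker(P_1^TD_0)$, and $P_1$ to $P$ by a basis of $\ker(Q_1^TD_0^T)$. These matrices are nonsingular and give the claim for $i=0$. For the other $i$ it follows from Lemma~\ref{lem:loc}b).
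\end{proof}

\subsection{The main result}
By the \emph{multiplicity} of an eigenvalue we mean the number of eigenvalues that converge to it when the problem is approached from $\Omega$. For the problems in item 3) below, the proof shows that this number is well defined.

\begin{theorem}\label{thm:main}
For every linear rank problem, the operator determinants \eqref{D} have the following property.
\begin{enumerate}
\item[1)] $D(\bu)$ is singular if and only if $\bu^T\bl=0$ for some eigenvalue $\bl\in\PP^k$. In particular, $D_0$ is nonsingular if and only if there is no infinite eigenvalue. The set of eigenvalues in $\PP^k$ is finite if and only if $\det D(\bu)\not\equiv0$.
\end{enumerate}
If $D_0$ is nonsingular and $G_i=D_0^{-1}D_i$, then in addition:
\begin{enumerate}
\item[2)] The matrices $G_1,\dots,G_k$ commute.
\item[3)] There are exactly $\delta$ eigenvalues $\bl^{(1)},\dots,\bl^{(\delta)}$, counted with multiplicity, and
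\begin{equation}\label{char}
\det D(\bu)=\det D_0\,\prod_{\nu=1}^\delta\big(\bu^T\bl^{(\nu)}\big)^\mu .
\end{equation}
\item[4)] For each $(\lambda_1,\dots,\lambda_k)\in\C^k$ we have $\bigcap_{i=1}^k\ker(G_i-\lambda_iI)=\cT_\bl$. So the joint eigenvalues of the $G_i$ are exactly the eigenvalues of \eqref{rp}.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $M\in\Omega$. Lemma~\ref{lem:split} applies with $t=\delta$. Since $N=\mu\delta$, the blocks $D_i'$ are absent. Hence $D_0$ is nonsingular, the $G_i$ are simultaneously diagonalizable, \eqref{char} holds, and $\cT$ is the direct sum of the spaces $\cT_{\bl^{(\nu)}}$.

For 1), regard $\varphi(\bu,M)=\det D(\bu)$ as a polynomial on $\C^{k+1}\times\cM^{k+1}$. We have just seen that it is not zero. Let $\cH$ be the set of pairs $(\bu,M)$ such that $\bu^T\bl=0$ for some eigenvalue $\bl$ of $M$. It is Zariski closed, being the projection of a closed set along $\PP^k$. By Lemma~\ref{lem:loc}a) and b), $\varphi$ vanishes on $\cH$.

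Conversely, let $Z$ be the zero set of an irreducible factor $\psi$ of $\varphi$. We claim that $\psi$ involves $\bu$. The additive group $\cM$ acts on the pairs $(\bu,M)$ by
\[
A_i\mapsto A_i+u_iB,\qquad i=0,\dots,k,\qquad B\in\cM.
\]
In \eqref{cramer} this adds multiples of the first row to the other rows, so $\varphi$ is invariant. The group is connected, and therefore it maps the component $Z$ to itself. If $\psi$ did not involve $\bu$, then $Z=\C^{k+1}\times Z'$ for a hypersurface $Z'$. Taking for $\bu$ the unit vectors, we would find that $Z'$ is invariant under all translations of $\cM^{k+1}$. This is impossible, and the claim follows.

Consequently $\psi(\,\cdot\,,M)$ is nonconstant for generic $M$, so $Z$ contains points with $M\in\Omega$. These points form a nonempty Zariski open subset of the irreducible set $Z$, and by \eqref{char} they lie in $\cH$. Thus $Z\subset\cH$, which proves the first assertion of 1). The second is the case $\bu=(1,0,\dots,0)$. The third holds because a closed subset of $\PP^k$ misses some hyperplane if and only if it is finite.

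Now let $D_0$ be nonsingular, and take a sequence of problems in $\Omega$ that converges to $M$. Their matrices $G_i$ converge to those of $M$, which gives 2).

For 3), the coordinates of the eigenvalues of the approximating problems are eigenvalues of convergent matrices, so they are bounded. Along a subsequence they converge to points $\bl^{(1)},\dots,\bl^{(\delta)}$. These are eigenvalues of $M$ because $\cR$ is closed, and \eqref{char} passes to the limit. By 1), every eigenvalue of $M$ occurs in the list. By unique factorization, the list does not depend on the sequence or the subsequence, apart from its order.

For 4), let $c$ be a cell of $\Gamma_j$, and let $A^{[c]}$ denote a matrix $A$ acting on the tensor factor $c$. For a problem in $\Omega$, the identity
\[
A_{j0}^{[c]}\,\bz+\sum_{i=1}^kA_{ji}^{[c]}\,G_i\bz=0
\]
holds on each $\cT_{\bl^{(\nu)}}$, and hence for all $\bz\in\cT$. In the limit it holds for $M$. So if $G_i\bz=\lambda_i\bz$ for all $i$, then $M_j(\bl)^{[c]}\bz=0$ for every cell. Choose projectors $\Pi_j$ onto $\ker M_j(\bl)$ and apply them to all tensor factors. This operation fixes $\bz$, and it maps each $\bz(X)$ to $\bz(\Pi_1X_1,\dots,\Pi_\ell X_\ell)\in\cT_\bl$. Hence $\bz\in\cT_\bl$. The reverse inclusion and the last assertion follow from Lemma~\ref{lem:loc}.
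\end{proof}

If no pencil is structured, the size $N=\delta$ is optimal, since a generic problem has $\delta$ distinct eigenvalues. For RMEPs, item 1) replaces the genericity assumption of \cite[Thm.~2]{HKP} by an exact condition. Theorem~\ref{thm:main} leads to the following method.

\medskip
\noindent\rule{\textwidth}{0.5pt}\\
{\bf Algorithm 1: Eigenvalues of a linear rank problem with no infinite eigenvalue}\\[-2mm]
\rule{\textwidth}{0.3pt}\\
{\bf Input:} matrices $A_{ji}$, their types, and rank bounds $r_j$\\
{\bf Output:} all $\delta$ eigenvalues, each repeated $\mu$ times\\
\begin{tabular}{ll}
{\footnotesize 1:}&Compute $N$ from \eqref{sizes} and draw Gaussian samples $X^{(\beta)}$, $Y^{(\alpha)}$ for $\alpha,\beta=1,\dots,N$.\\
{\footnotesize 2:}&Store the signed maximal minors of $C(Y^{(\alpha)},X^{(\beta)})$ as $(D_0)_{\alpha\beta},\dots,(D_k)_{\alpha\beta}$.\\
{\footnotesize 3:}&Solve the joint GEPs $D_i\bz=\lambda_iD_0\bz$, $i=1,\dots,k$, for instance as in \cite{HeKP}.
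\end{tabular}\\
\rule{\textwidth}{0.5pt}
\medskip

The tensors $\bz(X)$ and $\bw(Y)$ are never formed. Once the products $A_{ji}X_j^{(\beta)}$ are available, Step~2 costs $O(N^2k^2(k+\max_jm_j))$ operations.

If there are infinite eigenvalues, as in matrix completion, then $D_0$ is singular. By Lemma~\ref{lem:split}, every simple eigenvalue still appears in a common regular block of the pencils $D_i-\lambda_iD_0$. We make no claim about the remaining blocks $D_i'$, so in this case candidates have to be tested in \eqref{rp}.

\subsection{Comparison with the Macaulay matrix}
A standard approach to a generic $n\times n$ problem of general type works with the minors of order $r+1$ and their multiples up to degree $r(n-r)+1$ \cite{FSS}. The Macaulay matrix of this degree has $\binom{k+r(n-r)+1}{k}$ columns. Table~\ref{tab:mac} compares this number with $N$. The comparison concerns matrix sizes only, and other methods, such as \cite{BGH,CGG}, do not form this matrix.

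\begin{table}[htb]
\centering
\caption{Matrix sizes for $\rank M(\bl)\le r$ with a generic $n\times n$ pencil.}\label{tab:mac}
{\footnotesize
\begin{tabular}{rrr|rr}\hline
$n$&$r$&$k$&Macaulay columns&$N$ = \# Eigs\\\hline
3&1&4&35&6\\
5&1&16&20\,349&70\\
8&1&49&1\,652\,411\,475&3\,432\\
6&2&16&2\,042\,975&1\,764\\
6&3&9&92\,378&980\\
10&8&4&5\,985&825\\\hline
\end{tabular}}
\end{table}

\section{Polynomial rank problems}\label{sec:poly}
Now let the degree $d\ge1$ be arbitrary. We replace Cramer's rule by Dixon's determinant \cite{Dix}, which Graf and Townsend \cite{GT} have extended to square polynomial MEPs. This determinant is suited to polynomials with a bounded degree in each variable. To handle the total degree we substitute $\lambda_i=\sigma_i(\bt)$, where $\sigma_i$ is the $i$th elementary symmetric polynomial in $\bt=(t_1,\dots,t_k)$. The same covering of $\PP^k$ is used in \cite{Bea} to construct Ulrich bundles on Veronese varieties.

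Let $f$ be a scalar polynomial of degree at most $d$ in each $t_i$. Let $F(\bt)\in\C^{k+1}$ have first entry $f(\bt)$, followed by the entries $\by_{jp}^TM_j(\bsig(\bt))\bx_{jq}$ for $(p,q)\in\Gamma_j$. With $\bt^{i}=(s_1,\dots,s_i,t_{i+1},\dots,t_k)$, define
\begin{equation}\label{dixon}
\Delta[f](Y,\bs;X,\bt)=\frac{\det\big[F(\bt^{0})\ \ F(\bt^{1})\ \cdots\ F(\bt^{k})\big]}{(s_1-t_1)\cdots(s_k-t_k)}.
\end{equation}
This is a polynomial, since two columns coincide when $s_i=t_i$. Its degree is at most $id-1$ in $t_i$ and at most $(k+1-i)d-1$ in $s_i$. Let $\bv(\bt)$ and $\bv'(\bs)$ be the vectors of all monomials within these bounds. Both have length $k!\,d^k$. The argument of Lemma~\ref{lem:comp} gives a unique square matrix $D[f]$ of size $k!\,d^kN$, linear in $f$, such that
\[
\Delta[f]=\big(\bw(Y)\otimes\bv'(\bs)\big)^T\,D[f]\,\big(\bz(X)\otimes\bv(\bt)\big).
\]
We put $\widehat D_0=D[1]$ and $\widehat D_i=D[\sigma_i]$ for $i=1,\dots,k$.

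\begin{theorem}\label{thm:poly}
For every rank problem of degree at most $d$ the following holds.
\begin{enumerate}
\item[1)] Let $g$ be a scalar polynomial in $\lambda_1,\dots,\lambda_k$ of total degree at most $d$. Then $D[g\circ\bsig]$ is singular if and only if the degree $d$ homogenization of $g$ vanishes at some eigenvalue in $\PP^k$. In particular, $\widehat D_0$ is nonsingular if and only if there is no infinite eigenvalue. The set of eigenvalues in $\PP^k$ is finite if and only if $D[g\circ\bsig]$ is nonsingular for some $g$.
\item[2)] If $\widehat D_0$ is nonsingular, then the matrices $\widehat D_0^{-1}\widehat D_i$ commute. There are exactly $d^k\delta$ eigenvalues $\bl^{(\nu)}$, counted with multiplicity, and
\[
\det\Big(\sum_{i=0}^ku_i\widehat D_i\Big)=\det\widehat D_0\,\prod_{\nu=1}^{d^k\delta}\big(\bu^T\bl^{(\nu)}\big)^{k!\,\mu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
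For $\bt\in\C^k$ and $\bl=(1,\bsig(\bt))$, put $\widehat\cT_\bt=\cT_\bl\otimes\bv(\bt)$ and $\widehat\cL_\bt=\cL_\bl\otimes\bv'(\bt)$. If all $M_j(\bl)X_j$ vanish, the first column in \eqref{dixon} is $(f(\bt),0,\dots,0)^T$, and the cofactor of $f(\bt)$ does not depend on $f$. The same applies to $Y$ and the last column. Hence
\begin{equation}\label{eigf}
D[f]\bz=f(\bt)\widehat D_0\bz,\qquad\bw^TD[f]=f(\bt)\,\bw^T\widehat D_0\qquad(\bz\in\widehat\cT_\bt,\ \bw\in\widehat\cL_\bt).
\end{equation}
Next, subtract from each column in \eqref{dixon} its predecessor and let $\bs\to\bt$. This gives
\[
\Delta[1](Y,\bt;X,\bt)=\det\big[\partial\sigma_i/\partial t_{i'}\big]\,\Delta_0(Y,X)=\pm\prod_{i<i'}(t_i-t_{i'})\,\Delta_0(Y,X),
\]
where $\Delta_0$ belongs to the first-order Taylor expansion of the problem at $\bl$. Call $\bl$ \emph{good} if it is a simple eigenvalue of this expansion and the $t_i$ are distinct. A good eigenvalue has $k!$ preimages $\bt$. For each of them, Lemma~\ref{lem:loc}c) shows that $\widehat D_0$ is nondegenerate on the pair of $\mu$-dimensional spaces $\widehat\cL_\bt$, $\widehat\cT_\bt$.

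There are problems with $d^k\delta$ good eigenvalues. To see this we adapt an example from \cite[Thm.~3]{HKP}. Take a linear problem in $\Omega$ whose eigenvalues have no zero coordinate, and replace each $\lambda_i$ by $(\lambda_i-c_i)^d$ with generic shifts $c_i$. Good eigenvalues are transversal intersections, so they persist under small perturbations. The set of problems with at least $d^k\delta$ of them is constructible and has an interior point. It therefore contains a nonempty Zariski open set $\widehat\Omega$, which now takes over the role of $\Omega$, also in the definition of multiplicity.

For a problem in $\widehat\Omega$ we have $k!\,d^k\delta$ points $\bt$, and the polynomials $f=t_i$ separate them. By \eqref{eigf}, the proof of Lemma~\ref{lem:split} applies. The blocks of size $\mu$ fill the whole matrix, so $\widehat D_0$ is nonsingular, all $\widehat D_0^{-1}D[f]$ are simultaneously diagonalizable, and
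\[
\det D[g\circ\bsig]=\det\widehat D_0\,\prod_\nu g(\bl^{(\nu)})^{k!\,\mu}.
\]

For 1), let $\varphi(g,M)=\det D[g\circ\bsig]$, and let $\cH$ be the closed set of pairs $(g,M)$ for which the homogenized $g$ vanishes at an eigenvalue. If this eigenvalue is finite, then $\varphi=0$ by \eqref{eigf} and Lemma~\ref{lem:loc}a). A small projective change of coordinates shows that such pairs are dense in $\cH$, so $\varphi$ vanishes on $\cH$.

For the converse, note that $\varphi$ is invariant under $M\mapsto M+gB$ with $B\in\cM$, which is a row operation in \eqref{dixon}. The polynomials $gB$ span the space of all problems. As in Theorem~\ref{thm:main}, every irreducible factor of $\varphi$ therefore involves $g$. Its zero set has a dense subset lying over $\widehat\Omega$, and so it is contained in $\cH$. The last two assertions of 1) follow as before.

Item 2) follows by passing to the limit from $\widehat\Omega$, as in Theorem~\ref{thm:main}. Every eigenvalue occurs in the product because \eqref{eigf} supplies a joint eigenvector for it.
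\end{proof}

\begin{example}
A generic quadratic two-parameter RMEP with $(n+1)\times n$ coefficients has $2n(n+1)$ eigenvalues. The smallest GEPs in \cite{HKP} have size $3n(n+1)$. They are singular, so a staircase reduction with rank decisions is needed. Theorem~\ref{thm:poly} gives nonsingular GEPs of size $4n(n+1)$. The ARMA and LTI problems of \cite{HKP} have infinite eigenvalues, so for them $\widehat D_0$ remains singular.
\end{example}

\section{Multiple eigenvalues of matrix families}\label{sec:mult}
\subsection{Symmetric families}
A real symmetric family $A_0+\lambda_1A_1+\lambda_2A_2$ has a multiple eigenvalue $\lambda_3$ at a real point $(\lambda_1,\lambda_2)$ exactly when the three-parameter pencil with $A_3=-I$ has nullity at least two. This is the situation of Example~\ref{ex:two}. The factor $\mu=2$ turns out to come from a skew-symmetric structure.

\begin{corollary}
Consider $\rank M(\bl)\le n-2$ for a symmetric $n\times n$ pencil in three parameters with no infinite eigenvalue. If $Y^{(\alpha)}=X^{(\alpha)}$ for all $\alpha$, then $D_0,\dots,D_3$ are skew-symmetric of size $2\binom{n+1}3$, and
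\[
\Pf D(\bu)=\Pf D_0\,\prod_{\nu}\bu^T\bl^{(\nu)},
\]
where the product runs over the $\binom{n+1}3$ eigenvalues, counted with multiplicity.
\end{corollary}

\begin{proof}
The diagram is its own transpose, so the same samples give bases of $\cT$ and $\cL$. Exchanging $X$ and $Y$ exchanges the rows $(1,2)$ and $(2,1)$ of $C$. Hence $D_i^T=-D_i$. Now take square roots in \eqref{char} and compare the signs at $\bu=(1,0,0,0)$.
\end{proof}

For $n=3$ the rank locus is the Veronese surface, and an $8\times8$ Pfaffian of this kind appears in \cite{ES}.

\subsection{Hermitian families}
A Hermitian pencil needs $a^2$ real parameters to reach nullity $a$, so it is a problem of general type. For example, the double eigenvalues of a generic three-parameter Hermitian family are obtained from GEPs of size $n^2(n^2-1)/12$. Here one is interested in the real solutions, and the inertia of $D_0$ gives a lower bound for their number.

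\begin{corollary}
Consider $\rank M(\bl)\le n-a$ for a pencil with Hermitian $n\times n$ coefficients, $k=a^2$ parameters, and no infinite eigenvalue. If $Y^{(\alpha)}=\overline{X^{(\alpha)}}$ for all $\alpha$, then the matrices $H_i={\rm i}^{\binom a2}D_i$ are Hermitian. The number of real eigenvalues, counted with multiplicity, is at least the absolute value of the signature of $H_0$. This bound does not depend on $A_0$.
\end{corollary}

\begin{proof}
The diagram is square, so the conjugated samples give a basis of $\cL$. Exchanging $\alpha$ and $\beta$ and conjugating replaces the row $(p,q)$ of $C$ by the row $(q,p)$. This permutation consists of $\binom a2$ transpositions, so $H_i^*=H_i$.

Choose real $u_1,\dots,u_k$ such that $\sum_{i\ge1}u_i\lambda_i$ is nonreal for every nonreal eigenvalue $\bl$. A Hermitian pencil $H-tH_0$ with nonsingular $H_0$ has at least as many real eigenvalues, with multiplicity, as the absolute value of the signature of $H_0$ \cite{GLR}. Apply this to $H=\sum_{i\ge1}u_iH_i$ and use \eqref{char} with $\mu=1$.
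\end{proof}

\section{Low-rank recovery}\label{sec:rec}
Let $\ell=1$, $r\ge1$, and $e=\dim\cR$. We wish to recover $B\in\cR$ from $e$ linear measurements $\cA(B)=\bh$, which is the smallest number that can leave finitely many solutions for generic data. Assume that $\cA:\cM\to\C^e$ annihilates no nonzero element of $\cR$; a generic $\cA$ has this property. Then $\ker\cA$ has dimension $k$. Let $A_1,\dots,A_k$ be a basis of it, and let $\bh\mapsto A_0(\bh)$ be a linear right inverse of $\cA$. The solutions are the matrices $A_0(\bh)+\sum_{i\ge1}\lambda_iA_i$ that lie in $\cR$.

By a \emph{companion family} we mean commuting matrices $G_1(\bh),\dots,G_k(\bh)$, with entries that are linear forms in $\bh$, whose joint eigenvalues are, for every $\bh$, exactly these tuples $(\lambda_1,\dots,\lambda_k)$.

The map $\cA:\cR\to\C^e$ is finite of degree $\delta$, so the coordinate ring $\C[\cR]$ is finite over $\C[\bh]$. A graded $\C[\cR]$-module is an \emph{Ulrich module} if it is free over $\C[\bh]$ with a finite, nonempty basis in degree zero. It then defines an Ulrich sheaf on the projective variety of $\cR$ \cite[Prop.~2.1]{ES}.

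\begin{theorem}\label{thm:ulrich}
Let $\cR$ be of any of the three types with $r\ge1$, and let $\cA$ be as above.
\begin{enumerate}
\item[1)] There is a companion family of size $N=\mu\delta$.
\item[2)] The ring $\C[\cR]$ has an Ulrich module of rank $\mu$. In particular, the varieties of symmetric and of skew-symmetric $n\times n$ matrices of rank at most $r$ carry Ulrich sheaves of rank $2^{\binom{n-r}2}$.
\item[3)] For a structured type with $a\ge2$, every companion family has size at least $2\delta$. So for $a=2$ the size in 1) is the smallest possible.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumption on $\cA$ says that there is no infinite eigenvalue. The matrix $D_0$ does not depend on $\bh$, and $D_1,\dots,D_k$ are linear in $\bh$. So 1) follows from Theorem~\ref{thm:main}.

For 2), use $\bh$ and $\lambda_1,\dots,\lambda_k$ as linear coordinates on $\cM$. Letting $\lambda_i$ act as $G_i(\bh)$ makes $\C[\bh]^N$ a graded $\C[\cM]$-module. For generic $\bh$, the fiber of the finite map $\cR\to\C^e$ consists of $\delta$ transversal points of rank $r$, that is, of $\delta$ simple eigenvalues. The $G_i(\bh)$ are then simultaneously diagonalizable by Lemma~\ref{lem:split}. Hence a polynomial that vanishes on $\cR$ acts as zero for generic $\bh$, and so for all $\bh$. Thus $\C[\bh]^N$ is a $\C[\cR]$-module. It is Ulrich by construction, and its rank is $N/\delta=\mu$.

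For 3), take any companion family. The zero set of $\det(u_0I+\sum_{i\ge1}u_iG_i(\bh))$ in the variables $(\bu,\bh)$ is an image of $\cR\times\C^k$, so it is irreducible. Its reduced equation has degree $\delta$ in $u_0$. The size of the family is therefore a multiple of $\delta$.

Suppose that the size is $\delta$. For generic $\bh$ the joint eigenvalues are distinct, so the argument for 2) gives an Ulrich module of rank one, with $\delta$ minimal generators. The ring $\C[\cR]$ is normal and the module is maximal Cohen--Macaulay. Hence the module is reflexive and is determined by its divisor class. For the skew-symmetric type the class group is trivial \cite{Avr}. The module then has one generator, whereas $\delta>1$ because $\cR$ is not a linear space. For the symmetric type the class group has order two, and the nontrivial class is that of the ideal of the $r\times r$ minors in the first $r$ rows \cite{Goto}. So the module has at most $\binom nr=\binom na$ generators. But
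\[
\delta\Big/\binom na=\prod_{i=1}^{a-1}\binom{n+i}{a-i}\Big/\binom{2i+1}i
\]
equals one for $n=a$ and is strictly increasing in $n$ when $a\ge2$. As $n>a$, we have a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that operator determinants are not restricted to problems with one null vector per matrix. If the number of parameters equals the codimension, Cramer's rule on a rectangular or staircase pattern of projected equations produces them for any rank bounds. When there is no infinite eigenvalue, they give commuting matrices with no spurious eigenvalues. Table~\ref{tab:all} lists some instances.

\begin{table}[htb]
\centering
\caption{Some rank problems with no infinite eigenvalue. The size of the GEPs is the number of eigenvalues times the last column.}\label{tab:all}
{\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}\hline
Problem&Parameters&\# Eigs&Factor\\\hline
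Standard MEP&$k$&$n_1\cdots n_k$&1\\
Linear RMEP&$k$&$\binom{n+k-1}k$&1\\
$n\times n$, nullity 2&4&$\frac1{12}n^2(n^2-1)$&1\\
$m\times n$, rank 1&$(m-1)(n-1)$&$\binom{m+n-2}{n-1}$&1\\
Symmetric, nullity 2&3&$\frac16n(n^2-1)$&2\\
Skew-symmetric, nullity 3, $n$ odd&3&$\frac1{24}n(n^2-1)$&8\\
RMEP of degree $d\ge2$&$k$&$d^k\binom{n+k-1}k$&$k!$\\\hline
\end{tabular}}
\end{table}

Two questions remain open. We do not know the smallest possible factor for structured problems with nullity at least three. We have also not studied the floating-point behavior of Algorithm~1, which will depend on how well conditioned the sampled bases are.

\begin{thebibliography}{99}
\small
\bibitem{ABW} K.~Akin, D.~A. Buchsbaum, and J.~Weyman. Schur functors and Schur complexes. \emph{Adv. Math.}, 44:207--278, 1982.
\bibitem{ALS} F.~F. Alsubaie. \emph{$\mathcal H_2$ Optimal Model Reduction for Linear Dynamic Systems and the Solution of Multiparameter Matrix Pencil Problems}. PhD thesis, Imperial College London, 2019.
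\bibitem{Atk} F.~V. Atkinson. \emph{Multiparameter Eigenvalue Problems}. Academic Press, 1972.
\bibitem{Avr} L.~L. Avramov. A class of factorial domains. \emph{Serdica}, 5:378--379, 1979.
\bibitem{BGH} B.~Bank, M.~Giusti, J.~Heintz, G.~Lecerf, G.~Matera, and P.~Solern\'o. Degeneracy loci and polynomial equation solving. arXiv:1306.3390.
\bibitem{Bea} A.~Beauville. An introduction to Ulrich bundles. \emph{Eur. J. Math.}, 4:26--36, 2018.
\bibitem{BRW} W.~Bruns, T.~R\"omer, and A.~Wiebe. Initial algebras of determinantal rings, Cohen--Macaulay and Ulrich ideals. \emph{Michigan Math. J.}, 53:71--81, 2005.
\bibitem{Bus} L.~Bus\'e. Resultants of determinantal varieties. \emph{J. Pure Appl. Algebra}, 193:71--97, 2004.
\bibitem{CGG} D.~Cabarcas, G.~Gaggero, and E.~Gorla. The complexity of the SupportMinors modeling for the MinRank problem. arXiv:2506.06547.
\bibitem{CM} L.~Costa and R.~M. Mir\'o-Roig. $GL(V)$-invariant Ulrich bundles on Grassmannians. \emph{Math. Ann.}, 361:443--457, 2015.
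\bibitem{Dix} A.~L. Dixon. The eliminant of three quantics in two independent variables. \emph{Proc. London Math. Soc. (2)}, 6:468--478, 1908.
\bibitem{ES} D.~Eisenbud and F.-O. Schreyer. Resultants and Chow forms via exterior syzygies (with an appendix by J.~Weyman). \emph{J. Amer. Math. Soc.}, 16:537--579, 2003.
\bibitem{FSS} J.-C. Faug\`ere, M.~Safey El~Din, and P.-J. Spaenlehauer. On the complexity of the generalized MinRank problem. \emph{J. Symbolic Comput.}, 55:30--58, 2013.
\bibitem{FNO} S.~Friedland, J.~Nocedal, and M.~L. Overton. The formulation and analysis of numerical methods for inverse eigenvalue problems. \emph{SIAM J. Numer. Anal.}, 24:634--667, 1987.
\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
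\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.
\bibitem{Goto} S.~Goto. The divisor class group of a certain Krull domain. \emph{J. Math. Kyoto Univ.}, 17:47--50, 1977.
\bibitem{GT} E.~Graf and A.~Townsend. A hidden variable resultant method for the polynomial multiparameter eigenvalue problem. arXiv:2503.22887.
\bibitem{HT} J.~Harris and L.~W. Tu. On symmetric and skew-symmetric determinantal varieties. \emph{Topology}, 23:71--84, 1984.
\bibitem{HeKP} H.~He, D.~Kressner, and B.~Plestenjak. Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500.
\bibitem{HKP} M.~E. Hochstenbach, T.~Ko\v sir, and B.~Plestenjak. Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models. \emph{Numer. Linear Algebra Appl.}, 31(2):e2540, 2024.
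\bibitem{KS} M.~Kummer and E.~Shamovich. Real fibered morphisms and Ulrich sheaves. \emph{J. Algebraic Geom.}, 29:167--198, 2020.
\bibitem{Lax} P.~D. Lax. The multiplicity of eigenvalues. \emph{Bull. Amer. Math. Soc.}, 6:213--214, 1982.
\bibitem{MP} A.~Muhi\v c and B.~Plestenjak. On the singular two-parameter eigenvalue problem. \emph{Electron. J. Linear Algebra}, 18:420--437, 2009.
\bibitem{PV} B.~Plestenjak and C.~Vermeersch. Homotopy for rectangular multiparameter eigenvalue problems. arXiv:2610.15040.
\bibitem{Sam} S.~V Sam. Schubert complexes and degeneracy loci. arXiv:1006.5514.
\end{thebibliography}

\end{document}
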